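# Two Bayesian Networks Suffice for Optimal Prediction from Noisy Binary Data

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we combine two Bayesian networks into a predictor of linear size that attains the optimal rate of model averaging. We consider networks of constant in-degree over $n$ binary variables, with no bound on out-degree or treewidth. The data may come from any distribution, provided that each bit has been flipped independently with a known constant probability. From $m$ samples, the expected log loss of our predictor exceeds that of the best network by $O(n\ln(nm)/m)$. This is optimal up to a constant factor when $\ln n\le m\le \mathrm{poly}(n)$. Training takes two exact structure searches. The output is a sub-probability function that can be evaluated in $O(n)$ time. In contrast, every average of at most $e^{cn/m}$ networks has worst-case excess loss $\Omega(n/\sqrt m)$. For $m\ge C\ln^2 n$, the posterior average over the $k$ most probable equivalence classes obeys the same lower bound for every $k$, on average over sample sizes comparable to $m$.

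## Introduction

When a data set is small relative to the number of variables, many Bayesian network (BN) structures explain it about equally well. Model averaging takes all of them into account, but exact algorithms for the required sums take exponential time (Tian and He 2009). Practical methods therefore keep a list of models. The list may be an Occam's window (Madigan and Raftery 1994), the $k$-best DAGs (Tian, He, and Ram 2010), or the $k$-best equivalence classes (Chen and Tian 2014). The expensive search is then done once, and later queries are answered from a small object. We ask whether a small object can retain the predictive benefit of averaging.

We measure a predictor by its *regret*, the amount by which its expected log loss exceeds that of the best network of in-degree at most $d$. For a single learned network, the worst-case regret is of order $n/\sqrt m$ up to logarithmic factors (Höffgen 1993; Bhattacharyya et al. 2021). Averaging reduces this to $n/m$, again up to logarithmic factors. This rate is attained by the progressive mixture, which averages over all models and over all prefixes of the data (Yang and Barron 1999; Catoni 2004). Bhattacharyya et al. (2024) developed that approach for BNs. Their mixture has exponentially many components, and they handle it efficiently for special families such as trees and networks with a known chordal skeleton.

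Another line of work combines only two models. The star algorithm (Audibert 2007) applies to log loss, but its bound is multiplied by the range of the loss (Vijaykumar 2021). For BNs this gives about $n^2/m$, which is vacuous when $m<n$. One can also combine models in their natural parameters when the log-partition function is strongly convex (Rigollet 2012), an assumption that is not available for networks of arbitrary out-degree. Finally, two networks with a common topological order can be compared node by node (Daskalakis and Pan 2017), but two learned networks need not share an order.

In this paper we introduce an operation called *Blend*, which applies to two networks with arbitrary orders and out-degrees. It takes their geometric mean and adds a correction wherever they disagree about one variable given all the others. Our results hold for binary variables, constant $d$, and data subject to independent bit flips at a known constant rate.

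1. Blending the best networks of the two halves of the data gives expected regret $O(n\ln(nm)/m)$, with linear size and evaluation time (Theorem 3). A variant with polynomial evaluation time has this guarantee with high probability (Theorem 4).
2. No learner does better by more than a constant factor when $\ln n\le m\le\mathrm{poly}(n)$ (Theorem 5).
3. An average of $k\le e^{cn/m}$ networks has worst-case regret $\Omega(n/\sqrt m)$, however its structures, parameters and weights are chosen (Theorem 6).
4. For $m\ge C\ln^2n$ and every $k$, the posterior average over the $k$ most probable classes has worst-case regret $\Omega(n/\sqrt m)$ on average over sample sizes comparable to $m$. This includes the exact average over all classes (Theorem 7).

For example, with $m=\sqrt n$ samples the blend has regret $O(\sqrt n\ln n)$, while lists of up to $e^{c\sqrt n}$ networks have worst-case regret $\Omega(n^{3/4})$. To our knowledge, the blend is the first predictor with polynomial evaluation time to reach the optimal rate against all networks of bounded in-degree in this setting.

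The main tool is an exponential inequality for the single-variable residuals of a BN (Theorem 1). Its proof starts from the resampling identity used in Chatterjee's (2007) approach to concentration, and controls the interactions between co-parents by martingales. Training on half-samples is a form of subagging (Bühlmann and Yu 2002). The choice of the second network in Theorem 4 follows the idea of the star algorithm. Theorem 7 is related to the known suboptimality of exponential weights at low temperature (Catoni 2004; Lecué and Mendelson 2013).

## Preliminaries

Let $V=\{1,\dots,n\}$ and $x\in\{-1,1\}^V$. Fix $d\ge1$ and $0<\alpha<1/2$. Throughout, $c$ and $C$ denote positive constants that depend only on $d$ and $\alpha$ and may change between occurrences. We write $y_+=\max\{y,0\}$.

A *network* is a distribution that factorizes according to a DAG of in-degree at most $d$. A *predictor* is a nonnegative function $B$ with $\sum_xB(x)\le1$. The data are i.i.d. samples from a distribution $P$, which need not be a network. Define
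$$\ell(B)=E_P\ln B(x),\qquad \ell^*(P)=\max_{\text{networks }Q}E_P\ln Q(x).$$
The regret of $B$ is $\ell^*(P)-\ell(B)$. Normalizing a predictor can only lower its regret. For a normalized predictor, the regret equals $KL(P\|B)-\min_QKL(P\|Q)$.

**Definition 1** [*Noisy distribution*] *$P$ is noisy if it is obtained from an arbitrary distribution by flipping each coordinate independently with probability $\alpha$.*

Flip rates between $\alpha$ and $1/2$ are also covered. A noisy $P$ is a mixture of product distributions. It gives every assignment of $j$ variables probability at least $\alpha^j$. The conditional mean of one variable given any others has absolute value at most $1-2\alpha$.

For a positive network $Q$ with parent sets $Pa_i$, write
$$f=\ln Q=\sum_i f_i,\qquad f_i=x_i\theta_i-\Lambda(\theta_i),\qquad \Lambda(y)=\ln(2\cosh y).$$
Here $\theta_i$ is a function of $x_{Pa_i}$, and $\mu_i=\tanh\theta_i$ is the mean of $x_i$ given its parents.

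**Definition 2** *$Q$ is admissible if $|\mu_i|\le1-2\alpha$ everywhere. It is $\tau$-accurate if, in addition, $|\mu_i-E_P[x_i\mid x_{Pa_i}]|\le\tau$ everywhere.*

Accuracy concerns only the parameters. The structure may fit $P$ badly.

We identify a function $g$ on $\{-1,1\}^V$ with its multilinear polynomial. Let $\|g\|$ be the sum of the absolute values of its coefficients, and let $\partial_vg$ be its derivative in $x_v$. If $x^v$ denotes $x$ with coordinate $v$ flipped, then $\partial_vg(x)=x_v(g(x)-g(x^v))/2$. Put $\lambda_v=\partial_vf$. Under $Q$, the mean of $x_v$ given all other variables is $\tanh\lambda_v$. Quantities belonging to a second network $Q'$ carry a prime.

**Definition 3** [*Distance*] $\mathrm{dist}(Q,Q')=\sum_v\|\lambda'_v-\lambda_v\|$.

For a set $I\subseteq V$ and $0<p\le1/2$, define the masked vector $z$ by
$$z_u=0\ \ (u\in I),\qquad z_u=x_u/(1-p)\ \ (u\notin I).\tag{1}$$

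**Proposition 1** *Let $P$ be noisy, and let $I$ contain each node independently with probability $p$. Let $g$ have degree at most $d$, with its monomials in a downward-closed family of $N$ sets. Then*
$$\|g\|\le C\sqrt N\,E_P|g|,\qquad E_PE_I|g(z)-g(x)|\le C\sqrt p\,E_P|g|.$$

*Proof.* Both inequalities are preserved under mixing. We may therefore assume that $P$ is a product distribution in which each value of each coordinate has probability at least $\alpha$. For such a distribution, hypercontractivity gives $(Eg^2)^{1/2}\le C\,E|g|$ for all $g$ of degree at most $d$ (O'Donnell 2014, Chapter 10).

Expand $g=\sum_Sg_S\prod_{u\in S}(x_u-Ex_u)$. There are at most $N$ terms, and they are orthogonal. Each coordinate has variance at least $2\alpha$, so $\sum_Sg_S^2\le(2\alpha)^{-d}Eg^2$. The first claim follows from $\|g\|\le2^d\sum_S|g_S|$.

For fixed $x$, the differences $z_u-x_u$ are independent and centered, with variance $p/(1-p)\le\min\{1,2p\}$. Let $\partial_S$ denote the mixed derivative in the variables of $S$. Taylor expansion at $x$ gives
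$$E_I(g(z)-g(x))^2\le2p\sum_{S\ne\emptyset}(\partial_Sg(x))^2 .$$
By orthogonality, $E_P\sum_S(\partial_Sg)^2\le2^d\sum_Sg_S^2$. This proves the second claim. □

For a data set of $s$ samples, let $\hat P$ be the empirical distribution and $\hat\ell(Q)=E_{\hat P}\ln Q$. The *fitted network* $Q_G$ has structure $G$ and uses the empirical conditional means, clipped to $[-1+2\alpha,1-2\alpha]$. Unseen parent configurations receive mean zero.

Structures may be scored by maximized log-likelihood, by BIC, or by BDeu with equivalent sample size 1. We use only that each of these scores is within $Cn\ln(2s)$ of the maximized log-likelihood. To check this for BDeu, consider a parent configuration with counts $n_+,n_-$ and hyperparameter $a\in[2^{-d-1},1/2]$. Its marginal likelihood is at most its maximized likelihood. It is also at least $(a/s)^2n_+!\,n_-!/(n_++n_-)!$, and hence at least $(a/s)^2$ times its maximized likelihood.

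**Proposition 2** *Let $P$ be noisy and $\ln(2s)/s\le\tau^2\le1$. With probability at least $1-Cn^{d+1}e^{-cs\tau^2}$, the following hold.*

*(a) Every fitted network is $\tau$-accurate.*

*(b) $|(\hat\ell-\ell)(Q)-(\hat\ell-\ell)(Q')|\le\tau\,\mathrm{dist}(Q,Q')$ for all positive networks $Q,Q'$.*

*(c) Some fitted network $Q^\circ$ has $\ell(Q^\circ)\ge\ell^*(P)-Cn\tau^2$.*

*(d) If $G$ has the best score, then $\hat\ell(Q_G)\ge\ell^*(\hat P)-Cn\tau^2$.*

*Proof.* Apply Hoeffding's inequality to every assignment of at most $d+1$ variables. Each has probability at least $\alpha^{d+1}$. Thus, with the stated probability, all moments of order at most $d+1$ and all conditional means given at most $d$ variables are estimated within $\tau$. Clipping does not increase the error, which gives (a).

The polynomial $f'-f$ has degree at most $d+1$, and its nonconstant coefficients have total absolute value at most $\mathrm{dist}(Q,Q')$. This gives (b).

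The divergence of a bit with mean $\nu$ from a bit with mean $\mu$ is at most $(\nu-\mu)^2/(1-\mu^2)$. Applied to a structure that is optimal for $P$, this gives (c). It also shows that clipping lowers $\hat\ell$ by at most $Cn\tau^2$. Together with the bound on the scores, this gives (d). □

## Blending Two Bayesian Networks

The size of the correction at a node will depend on how strongly that node affects its children.

**Definition 4** [*Influence*] *For a positive network, let $\iota_{vi}=\max_x|\partial_v\theta_i(x)|$ and $w_v^2=\sum_i\iota_{vi}^2$. For two networks $Q,Q'$, let $W_v^2=1+w_v^2+w_v'^2$, and let $N_v$ be one plus the sum of the out-degrees of $v$ in their DAGs.*

Note that $\iota_{vi}=0$ unless $v\in Pa_i$, and that $\sum_vN_v\le(2d+1)n$. Define $T$ by $\tanh T=1-\alpha$, and put
$$\rho(y)=\int_0^y\min\{1,(|s|-T)_+\}\,ds .$$
This function is odd and vanishes on $[-T,T]$. Both $\rho$ and its derivative are 1-Lipschitz, and $(|y|-T-1)_+\le|\rho(y)|\le|y|$.

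The construction is given in **Algorithm 1**. The constant $C_0$ is fixed in Theorem 1, and the constants $p$ and $A$ are fixed in Theorem 2.

---

**Algorithm 1** *Blend*$(Q,Q',\tau)$

1. For each $v$, set $t_v=A\tau\sqrt{N_v}/W_v$ if this is at most $1/4$. Otherwise set $t_v=0$.
2. Put each node in $I$ independently with probability $p$.
3. For an input $x$, form $z$ by (1), and let $a_v\in\{-1,1\}$ be the sign of the polynomial $\lambda'_v-\lambda_v$ at $z$, with $\mathrm{sign}(0)=1$.
4. Return the function $B$ defined by
$$\ln B=\frac{f+f'}2+\frac12\sum_{v\in I}t_vh_v-C_0\sum_{v\in V}t_v^2W_v^2,\tag{2}$$
$$h_v=a_v(\tanh\lambda'_v-\tanh\lambda_v)+\rho(\lambda_v)(\tanh\lambda_v-x_v)+\rho(\lambda'_v)(\tanh\lambda'_v-x_v).$$

---

The first term of $h_v$ profits from disagreement between the networks. The other two terms profit when a network is more certain about $x_v$ than the noise allows. We first show that the constant subtracted in (2) pays for these terms.

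**Theorem 1** *There is a constant $C_0$ with the following property. Let $Q$ be a positive network and $I\subseteq V$. For $v\in I$, let $0\le t_v\le1/4$, and let $a_v\in[-1,1]$ be any function of $x_{V\setminus I}$. Then*
$$S=\sum_{v\in I}t_v\,(a_v-\rho(\lambda_v))\,(x_v-\tanh\lambda_v)$$
*satisfies $\ln E_Qe^S\le C_0\Theta$, where $\Theta=\sum_{v\in I}t_v^2(1+w_v^2)$.*

*Proof.* Set $t_v=0$ outside $I$. Let $R=Qe^S/E_Qe^S$. Since $\ln E_Qe^S=E_RS-KL(R\|Q)$, it suffices to prove
$$E_RS\le KL(R\|Q)+C\Theta.\tag{3}$$
Put $\Gamma_i=\sum_ut_u\iota_{ui}$. This sum has at most $d$ nonzero terms, so $\sum_i\Gamma_i^2\le d\Theta$.

**Step 1: Resampling one variable.** For $v\in I$, write
$$s_v=t_v(a_v-\rho(\lambda_v)),\qquad S_v=s_v(x_v-\tanh\lambda_v),\qquad U_v=\sum_{u\in I\setminus\{v\}}\partial_vS_u .$$
Neither $s_v$ nor $\lambda_v$ depends on $x_v$. Hence $\partial_v\ln R=\lambda_v+s_v+U_v$. Conditioning on all variables except $x_v$ gives
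$$E_RS_v=E_R\,s_v\big[\tanh(\lambda_v+s_v+U_v)-\tanh\lambda_v\big].$$

We have $|s_v|\le t_v(1+|\lambda_v|)$. Every point between $\lambda_v$ and $\lambda_v+s_v$ therefore has absolute value at least $(3|\lambda_v|-1)/4$. Since the derivative of $\tanh$ decays exponentially,
$$s_v[\tanh(\lambda_v+s_v)-\tanh\lambda_v]\le Ct_v^2 .$$
Also $|\tanh(y+e)-\tanh y|\le C|e|/(1+|y|)$ for all real $y,e$, as one sees by treating $|e|<|y|/2$ and $|e|\ge|y|/2$ separately. Apply this with $y=\lambda_v+s_v$ and $e=U_v$. We obtain functions $y_v(x)$ with $|y_v|\le Ct_v$ such that
$$E_RS\le C\Theta+E_R\sum_vy_vU_v .$$

Now let $u\ne v$ belong to $I$. Flipping $x_v$ leaves $a_u$ and $x_u$ unchanged, and changes $\lambda_u$ by $-2x_v\partial_u\partial_vf$. The function $\lambda\mapsto(a_u-\rho(\lambda))(x_u-\tanh\lambda)$ has a uniformly bounded and Lipschitz derivative. With $\psi(y)=\min\{y^2,|y|\}$, Taylor's formula gives
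$$|\partial_vS_u-\tilde y_u\,\partial_u\partial_vf|\le Ct_u\,\psi(\partial_u\partial_vf).$$
Here $|\tilde y_u(x)|\le Ct_u$, and the function $\tilde y_u$ is the same for every $v$. Thus
$$E_RS\le C\Theta+E_R\sum_{u\ne v}\tilde y_uy_v\,\partial_u\partial_vf+C\sum_{u\ne v}t_ut_v\,E_R\psi(\partial_u\partial_vf).\tag{4}$$

**Step 2: Decomposing the second derivatives.** The terms $f_u$ and $f_v$ contribute at most $\iota_{uv}+\iota_{vu}$ to $|\partial_u\partial_vf|$. Any other contribution comes from a common child $i$.

Write the values of $\theta_i$ at $x,x^u,x^v,(x^u)^v$ as $\theta,\ \theta+a,\ \theta+b,\ \theta+a+b+e$. Then
$$|a|\le2\iota_{ui},\qquad |b|\le2\iota_{vi},\qquad |e|=4|\partial_u\partial_v\theta_i|\le4\min\{\iota_{ui},\iota_{vi}\}.$$
The first derivative of $\Lambda$ is $\tanh$, and its second derivative lies in $[0,1]$. Hence the quantity
$$\Lambda(\theta+a+b+e)-\Lambda(\theta+a)-\Lambda(\theta+b)+\Lambda(\theta)$$
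differs from $\mu_ie$ by at most $|ab|+|e|(|a|+|b|+|e|)\le C\iota_{ui}\iota_{vi}$. It follows that
$$|\partial_u\partial_vf_i-(x_i-\mu_i)\,\partial_u\partial_v\theta_i|\le C\iota_{ui}\iota_{vi}.$$

Reveal the variables in a topological order of $Q$. Write $x_i-\mu_i=\eta_i+\beta_i$, where $\beta_i=E_R[x_i\mid\text{earlier variables}]-\mu_i$. Under $R$, the $\eta_i$ are martingale differences, each with conditional range of length 2. The chain rule and Pinsker's inequality give $\sum_iE_R\beta_i^2\le2KL(R\|Q)$. We now have $\partial_u\partial_vf=M_{uv}+Y_{uv}$, where
$$M_{uv}=\sum_i\eta_i\,\partial_u\partial_v\theta_i,$$
$$|Y_{uv}|\le\iota_{uv}+\iota_{vu}+C\sum_i\iota_{ui}\iota_{vi}+\sum_i|\beta_i|\min\{\iota_{ui},\iota_{vi}\}.$$
Since $\psi(M+Y)\le4M^2+2|Y|$, inequality (4) becomes
$$E_RS\le C\Theta+C\sum_{u\ne v}t_ut_v\,E_R\big(|Y_{uv}|+M_{uv}^2\big)+E_R\sum_{u\ne v}\tilde y_uy_vM_{uv}.\tag{5}$$

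**Step 3: The middle term of (5).** Orthogonality of martingale differences gives $E_RM_{uv}^2\le\sum_i\iota_{ui}\iota_{vi}$. The middle term is therefore at most
$$C\sum_i\big(t_i\Gamma_i+\Gamma_i^2+\Gamma_iE_R|\beta_i|\big)\le C\Theta+\frac12\sum_iE_R\beta_i^2\le C\Theta+KL(R\|Q).$$

**Step 4: The last term of (5).** The coefficients $\tilde y_u$ and $y_v$ may depend on all of $x$, so we maximize over them, one scale at a time.

For $j\ge0$, let $\mathcal P_j$ consist of the pairs $u\ne v$ with $2^{-j-1}<\min\{t_u,t_v\}\le2^{-j}$. These pairs involve at most $n_j=|\{v:t_v>2^{-j-1}\}|$ nodes. Let $\mathcal C_j$ consist of the nodes whose parent set contains such a pair. A bilinear form on a box is maximized at a vertex, so
$$\sum_{\mathcal P_j}\tilde y_uy_vM_{uv}\le C\max_{\sigma,\tilde\sigma}\sum_{\mathcal P_j}\tilde\sigma_u\sigma_v\,t_ut_vM_{uv},$$
where the maximum is over at most $4^{n_j}$ pairs of sign vectors.

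For fixed signs, the last sum is a martingale in the $\eta_i$, because $\partial_u\partial_v\theta_i$ depends only on parents of $i$. The coefficient of $\eta_i$ is zero unless $i\in\mathcal C_j$. Its absolute value is at most
$$\sum_{(u,v)\in\mathcal P_j}t_ut_v\min\{\iota_{ui},\iota_{vi}\}\le 2d\,2^{-j}\Gamma_i .$$
By Hoeffding's lemma the martingale is sub-Gaussian. The expected maximum is therefore at most
$$C\Big(n_j4^{-j}\sum_{i\in\mathcal C_j}\Gamma_i^2\Big)^{1/2}\le C\Big(n_j4^{-j}+\sum_{i\in\mathcal C_j}\Gamma_i^2\Big).$$
Summing a geometric series gives $\sum_jn_j4^{-j}\le C\sum_vt_v^2$. Each node belongs to at most $d^2$ of the sets $\mathcal C_j$. Hence the last term of (5) is at most $C\Theta$, which proves (3). □

**Corollary 1** *For every $I$, the function $B$ returned by Algorithm 1 is a predictor.*

*Proof.* The signs $a_v$ depend only on $x_{V\setminus I}$. Let $S$ be the sum in Theorem 1 for $Q$ and $(a_v)$, and let $S'$ be the sum for $Q'$ and $(-a_v)$. Then $S+S'=\sum_{v\in I}t_vh_v$. By the Cauchy–Schwarz inequality and Theorem 1,
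$$\sum_xB(x)\le\big(E_Qe^S\;E_{Q'}e^{S'}\big)^{1/2}\exp\Big(-C_0\sum_vt_v^2W_v^2\Big)\le1.\qquad\square$$

Next we show that the gain from blending grows with the distance between the networks.

**Theorem 2** *The constants $p$ and $A$ can be chosen so that, for every noisy $P$ and all $\tau$-accurate networks $Q,Q'$,*
$$E_I\,\ell(B)\ge\frac{\ell(Q)+\ell(Q')}2+3\tau\,\mathrm{dist}(Q,Q')-Cn\tau^2 .$$

*Proof.* Put
$$g_v=\lambda'_v-\lambda_v,\qquad r_v=E_P\big(|\rho(\lambda_v)|+|\rho(\lambda'_v)|\big),\qquad\gamma_v=E_PE_I[h_v\mid v\in I].$$
We have $\sum_vt_v^2W_v^2\le A^2(2d+1)n\tau^2$. By (2), it therefore suffices to prove
$$\frac p2\,t_v\gamma_v\ge3\tau\|g_v\|-CN_v\tau^2\quad\text{for every }v.\tag{6}$$

We first bound $\gamma_v$. If $\rho(\lambda_v)\neq0$, then $|\tanh\lambda_v|\ge1-\alpha$. Under $P$, the mean of $x_v$ given the other variables is at most $1-2\alpha$ in absolute value. The last two terms of $h_v$ thus have total expectation at least $\alpha r_v$.

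If $a_vg_v(x)<0$, then $|g_v(x)|\le|g_v(z)-g_v(x)|$. So the first term of $h_v$ is always at least
$$|\tanh\lambda'_v-\tanh\lambda_v|-2|g_v(z)-g_v(x)|.$$
Clipping $\lambda_v$ and $\lambda'_v$ to $[-T-1,T+1]$ shows that
$$|g_v|\le\cosh^2(T+1)\,|\tanh\lambda'_v-\tanh\lambda_v|+|\rho(\lambda_v)|+|\rho(\lambda'_v)|.$$
The polynomial $g_v$ has degree at most $d$ and does not involve $x_v$. By Proposition 1, these estimates give $\gamma_v\ge c(E_P|g_v|+r_v)-C\sqrt p\,E_P|g_v|$. Fix $p$ to be a sufficiently small power of $1/2$. Then
$$\gamma_v\ge c\,(E_P|g_v|+r_v).\tag{7}$$

We need two bounds on $\|g_v\|$:
$$\|g_v\|\le C\sqrt{N_v}\,E_P|g_v|,\qquad \|g_v\|\le C\sqrt{N_v}\,W_v.\tag{8}$$
The first is Proposition 1, since the monomials of $g_v$ lie in a downward-closed family of at most $2^{d+1}N_v$ sets. For the second, admissibility gives $\|\partial_vf_v\|\le C$. For a child $i$, the function $\partial_vf_i$ depends on at most $d$ variables and is bounded by $2\iota_{vi}$, so $\|\partial_vf_i\|\le C\iota_{vi}$. Sum over both networks and apply Cauchy–Schwarz.

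We also need a lower bound on $r_v$. For a child $i$ of $v$, put $\theta=\theta_i(x)$ and $\tilde\theta=\theta_i(x^v)$. Then
$$2x_v\partial_vf_i=(x_i-\mu_i)(\theta-\tilde\theta)+\big[\Lambda(\tilde\theta)-\Lambda(\theta)-\mu_i(\tilde\theta-\theta)\big].$$
By accuracy, the first term has expectation at least $-2\tau\iota_{vi}$. The bracket is at least $c(\theta-\tilde\theta)^2$, because $\Lambda$ is strongly convex on the admissible range. A parent configuration attaining $\iota_{vi}$ has probability at least $\alpha^d$. Hence
$$E_P[x_v\partial_vf_i]\ge c\iota_{vi}^2-\tau\iota_{vi}\ge\tfrac c2\iota_{vi}^2-C\tau^2 .$$
Sum over the children in both networks, and use $|\partial_vf_v|\le C$ and $|\rho(\lambda_v)|\ge x_v\lambda_v-T-1$. This gives
$$r_v\ge cW_v^2-C-C\tau^2N_v.\tag{9}$$

The constants in (7)–(9) do not depend on $A$. There are two cases.

**Case 1:** $t_v>0$. Then $\tau^2N_v\le W_v^2/(16A^2)$. For all sufficiently large $A$, (9) gives $r_v\ge cW_v^2$ whenever $W_v$ exceeds a constant $W_0$ that is independent of $A$. If $W_v>W_0$, combine this with (7) and the second bound in (8). If $W_v\le W_0$, combine (7) with the first bound in (8). Either way,
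$$\gamma_v\ge c\,W_v\|g_v\|/\sqrt{N_v},\qquad\text{so}\qquad t_v\gamma_v\ge cA\tau\|g_v\|.$$
Fixing $A$ large enough gives (6).

**Case 2:** $t_v=0$. Then $W_v<4A\tau\sqrt{N_v}$. By (8), $\|g_v\|\le C\tau N_v$, and (6) holds again. □

## Learning with the Blend

By Proposition 2(b), sampling error distorts the comparison of two networks by at most $\tau$ times their distance. Theorem 2 recovers more than this amount. This leads to **Algorithm 2**, in which $C_1$ is a sufficiently large constant.

---

**Algorithm 2** Learning from $m\ge2$ samples

1. Set $\tau^2=C_1\ln(nm)/m$. If $\tau>1$, return the uniform distribution.
2. Split the data into two disjoint parts of $\lfloor m/2\rfloor$ samples each.
3. On each part, find a best-scoring DAG of in-degree at most $d$ and fit it. Call the resulting networks $Q$ and $Q'$.
4. Return *Blend*$(Q,Q',\tau)$.

---

**Theorem 3** *For every noisy $P$, Algorithm 2 has expected regret at most $Cn\ln(nm)/m$.*

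*Proof.* The uniform distribution has regret at most $n\ln2$, so assume $\tau\le1$. For large $C_1$, the conclusions of Proposition 2 hold for both parts with probability at least $1-1/m$. For every data set, admissibility bounds $|f|$, $|f'|$, $|\ln B|$ and $\mathrm{dist}(Q,Q')$ by $Cn$. The exceptional event thus changes each expectation below by at most $Cn/m$.

Let $Q^*$ attain $\ell^*(P)$. It uses the conditional distributions of $P$, so it is admissible. Let $\hat\ell$ refer to the first part. By Proposition 2(b) and (d),
$$\hat\ell(Q^*)-\hat\ell(Q')\le\ell(Q)-\ell(Q')+\tau\,\mathrm{dist}(Q,Q')+Cn\tau^2 .$$
The network $Q'$ is independent of the first part and has the same distribution as $Q$. Hence $E\hat\ell(Q')=E\ell(Q')=E\ell(Q)$. Taking expectations gives
$$\ell^*(P)-E\ell(Q)\le\tau\,E\,\mathrm{dist}(Q,Q')+Cn\tau^2 .$$
By Proposition 2(a) and Theorem 2,
$$E\ell(B)\ge E\ell(Q)+3\tau\,E\,\mathrm{dist}(Q,Q')-Cn\tau^2\ge\ell^*(P)-Cn\tau^2.\qquad\square$$

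We turn to the cost of the algorithm. Step 3 takes $2^n\mathrm{poly}(n,m)$ time by dynamic programming (Silander and Myllymäki 2006). For $d=1$ it takes polynomial time by a maximum spanning forest computation (Chow and Liu 1968).

The polynomials $f$, $f'$, $\lambda_v$ and $\lambda'_v$ have $O(n)$ monomials in total. Therefore $B$ is stored in $O(n)$ numbers and evaluated with $O(n)$ arithmetic operations and elementary functions. If a normalized distribution is wanted, the total mass can be computed once, in $O(n2^n)$ time.

Choosing the second network differently gives a guarantee with high probability.

**Theorem 4** *For $0<\delta<1/2$ there is a deterministic learner that, for every noisy $P$, has regret at most $Cn\ln(nm/\delta)/m$ with probability at least $1-\delta$. Its predictor is built from two networks and can be evaluated in polynomial time.*

*Proof.* The proofs of Proposition 1 and Theorem 2 use only $(2d+1)$-wise independence of the events $v\in I$. Polynomials of degree at most $2d$ over a field of characteristic 2 and size $O(n)$ provide such a distribution on $O(n^{2d+1})$ sets. Average (2) over these sets and call the result $\ln\bar B$. By Hölder's inequality, $\bar B$ is a predictor, and $\ell(\bar B)=E_I\ell(B)$.

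Set $\tau^2=C_1\ln(nm/\delta)/m$, and return the uniform distribution if $\tau>1$. Otherwise, let $Q$ be the fitted network of a best-scoring DAG on all the data. By exhaustive search, choose a fitted network $Q'$ maximizing
$$F(Q')=\hat\ell(Q')-\hat\ell(Q)+5\tau\,\mathrm{dist}(Q,Q'),$$
and return $\bar B$.

Suppose that the conclusions of Proposition 2 hold. Put $\Delta=\ell(Q^\circ)-\ell(Q)$ and $\Delta^\circ=\tau\,\mathrm{dist}(Q,Q^\circ)$. Parts (b) and (d) give $\Delta\le\Delta^\circ+Cn\tau^2$. Therefore
$$F(Q')\ge F(Q^\circ)\ge\Delta+4\Delta^\circ\ge2\Delta-Cn\tau^2 .$$
Theorem 2 and part (b) now give
$$\ell(\bar B)\ge\ell(Q)+F(Q')/2-Cn\tau^2\ge\ell(Q^\circ)-Cn\tau^2 .$$
Part (c) completes the proof. □

A standard information argument shows that the rate cannot be improved when $m$ is polynomial in $n$. We write $MI$ for mutual information and $D_s$ for the first $s$ samples.

**Theorem 5** *If $n\ge C$ and $m\ge\ln n$, every learner has expected regret at least $cn\ln n/m$ on some noisy $P$.*

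*Proof.* Take two disjoint sets of $b=\lfloor n/2\rfloor$ nodes and a uniformly random perfect matching $\sigma$ between them. Under $P_\sigma$, all bits are unbiased, matched pairs have correlation $\varepsilon$, and different pairs and any leftover node are independent. Put $\varepsilon^2=c\ln n/m$, with $c$ so small that
$$\varepsilon\le(1-2\alpha)^2,\qquad mb\varepsilon^2\le(\ln b!)/8 .$$
Then $P_\sigma$ is both noisy and a network. Its divergence from the uniform distribution is at most $b\varepsilon^2$, so $MI(\sigma;D_m)\le(\ln b!)/8$.

Let $K$ be a large integer constant. By Hoeffding's inequality, thresholding the empirical correlations of $D_{Km}$ at $\varepsilon/2$ recovers $\sigma$ with probability at least $1/2$. Fano's inequality gives $MI(\sigma;D_{Km})\ge(\ln b!)/2-\ln2$.

The least expected regret from $s$ samples, averaged over $\sigma$, equals $MI(\sigma;D_{s+1})-MI(\sigma;D_s)$. It is nonincreasing in $s$, since a learner may discard a sample. At $s=m$ it is therefore at least $c(\ln b!)/(Km)$. □

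## Comparison with Averaging over $k$ Networks

Both lower bounds in this section use independent copies of a small distribution with two nearly tied structures. Bhattacharyya et al. (2021) used this idea for a single tree. We assume $n\ge d+2$.

On a block of $d+2$ variables, let $\chi_j$ be the product of all variables except the $j$-th. Put $\kappa=(1-2\alpha)^{d+1}/8$. For $|t|\le\kappa$, define
$$P_t=2^{-d-2}(1+e_1\chi_1+e_2\chi_2+e_3\chi_3),\qquad(e_1,e_2,e_3)=(3\kappa,\,2\kappa+t,\,2\kappa-t).$$
Every probability is at least $2^{-d-5}$. Dividing each $e_j$ by $(1-2\alpha)^{d+1}$ still gives a distribution, so $P_t$ is noisy.

Any $d$ variables of the block are uniform, and at most two nodes of a DAG on the block can have $d$ parents. The best network for $P_t$ with a given structure therefore has the form
$$Q_H=2^{-d-2}\prod_{j\in H}(1+e_j\chi_j),\qquad H\subseteq\{1,2,3\},\ |H|\le2 .$$
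Every pair $H$ occurs: make its two variables children of the other $d$. The expected log-likelihood of $Q_H$ is $-(d+2)\ln2+\sum_{j\in H}J(e_j)$, where $J(e)=\int_0^e\operatorname{artanh}y\,dy$. Thus
$$\ell^*(P_t)=-(d+2)\ln2+J(3\kappa)+J(2\kappa+|t|).\tag{10}$$

A *block distribution* is a product of $b=\lfloor n/(d+2)\rfloor$ such blocks, each with its own $t$. Leftover variables are uniform and count as blocks of size one. Block distributions are noisy.

For any distribution $R$, the best expected log-likelihood with structure $G$ is minus the sum of the entropies of the nodes given their parents. Split $Pa_i$ into the parents $\mathrm{in}(i)$ inside the block of $i$ and the parents $\mathrm{out}(i)$ outside it. Writing $R_\beta$ for the marginal on block $\beta$, we obtain
$$\ell^*(R)\le\sum_\beta\ell^*(R_\beta)+\max_G\sum_iMI_R\big(x_i;x_{\mathrm{out}(i)}\mid x_{\mathrm{in}(i)}\big).\tag{11}$$
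In particular, $\ell^*$ is additive over the blocks of a block distribution.

**Proposition 3** *If $P$ is a block distribution and $B$ is a convex combination of $k$ networks, then $\ell(B)\le\ell^*(P)+C(\sqrt{n\ln k}+\ln k)$.*

*Proof.* For any $R$ and any order of the blocks,
$$KL(R\|P)=\sum_\beta KL(R_\beta\|P_\beta)+\sum_\beta MI_R(x_\beta;\text{earlier blocks}).$$
Fix $G$. At most $d(d+2)$ other blocks contain a parent of a node in $\beta$. In a uniformly random order, $\beta$ follows all of them with probability at least $1/(d+1)^2$. When it does, $MI_R(x_\beta;\text{earlier blocks})$ bounds each information term of (11) with $i\in\beta$. The last term of (11) is therefore at most $C\,KL(R\|P)$.

On one block, $\ell^*$ is a bounded convex function, and the probabilities of $P_\beta$ are bounded below. Hence $\ell^*(R_\beta)\le\ell^*(P_\beta)+C\|R_\beta-P_\beta\|_1$. Pinsker's inequality and Cauchy–Schwarz now give
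$$\ell^*(R)\le\ell^*(P)+C\sqrt{n\,KL(R\|P)}+C\,KL(R\|P).\tag{12}$$

Partition the sample space according to which of the $k$ networks gives $x$ the largest probability. Let $q_j$ be the $P$-probability of part $j$, and let $R_j$ be $P$ conditioned on that part. Then $\ell(B)\le\sum_jq_j\ell^*(R_j)$, and
$$\sum_jq_jKL(R_j\|P)=\sum_jq_j\ln(1/q_j)\le\ln k .$$
Apply (12) and Jensen's inequality. □

**Theorem 6** *Suppose $\ln k\le cn/m$. Every learner that outputs a convex combination of at most $k$ networks has expected regret at least $cn/\sqrt m$ on some noisy $P$.*

*Proof.* Give the blocks parameters $\sigma_\beta t$, where the $\sigma_\beta$ are independent uniform signs and $t=c/\sqrt m\le\kappa$. Given the data, the signs remain independent. The posterior mean $\bar P$ of $P$ is thus the block distribution with parameters $\bar\sigma_\beta t$, where $\bar\sigma_\beta=E[\sigma_\beta\mid D_m]$.

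The quantity $E|\bar\sigma_\beta|$ equals the total variation distance between $P_t^{\otimes m}$ and $P_{-t}^{\otimes m}$. Since $KL(P_t\|P_{-t})\le Ct^2$, it is at most $1/2$ for small $c$. By (10) and the convexity of $J$,
$$E[\ell^*(P)-\ell^*(\bar P)]\ge\frac b2\big(J(2\kappa+t)-J(2\kappa)\big)\ge b\kappa t .$$
Given the data and the output $B$, the expectation of $\ell(B)$ is $E_{\bar P}\ln B$. Proposition 3 applied to $\bar P$ shows that the average regret is at least $b\kappa t-C(\sqrt{n\ln k}+\ln k)$. This is at least $b\kappa t/2$ when the constant in the hypothesis is small enough. □

With posterior weights, even longer lists do not give the optimal rate. Let $\pi$ be the prior on equivalence classes $EC$ of in-degree at most $d$ that is uniform either over classes or over DAGs. Let $P(D\mid EC)$ be the BDeu marginal likelihood. Define
$$Z_k(D)=\sum_{EC}\pi(EC)P(D\mid EC),\qquad B_k(x\mid D)=\frac{\sum_{EC}\pi(EC)P(D,x\mid EC)}{Z_k(D)},$$
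where both sums run over the $k$ classes that are most probable given $D$. For the prior that is uniform over classes, this is the predictor in Eq. (3) of Chen and Tian (2014) with $w_i=1$. When $k$ is the number of classes, it is the exact Bayesian model average.

**Theorem 7** *There is an integer constant $K\ge2$ with the following property. For every $m\ge C\ln^2n$ there is a noisy $P$ such that, for every $k$, the expected regret of $B_k(\cdot\mid D_s)$, averaged over $m\le s<Km$, is at least $cn/\sqrt m$.*

*Proof.* The numerator of $B_k(x\mid D)$ is at most $Z_k(D,x)$, which is the sum of the $k$ largest terms of the same form. Hence
$$E\,\ell(B_k(\cdot\mid D_s))\le E\ln Z_k(D_{s+1})-E\ln Z_k(D_s).$$
Let $\hat P_s$ be the empirical distribution of $D_s$. Since $\pi(EC)\ge n^{-Cn}$, the value $\ln Z_k(D_s)$ is within $Cn\ln(ns)$ of $s\,\ell^*(\hat P_s)$. Put $\omega_s=s\,(E\ell^*(\hat P_s)-\ell^*(P))$. By telescoping, the sum of the expected regrets over $m\le s<Km$ is at least
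$$\omega_m-\omega_{Km}-Cn\ln(nKm).\tag{13}$$

Give every block the parameter $t=c_1/\sqrt m$, where $0<c_1\le\kappa$. For one block, let $X_H(s)$ be the log-likelihood ratio of $Q_H$ to $Q_{\{1,2\}}$ on $s$ samples. It is a sum of $s$ bounded i.i.d. terms, so its fourth central moment is at most $Cs^2$.

We first bound $\omega_m$ from below. Choosing the better of $Q_{\{1,2\}}$ and $Q_{\{1,3\}}$ in each block gives $\omega_m\ge b\,E(X_{\{1,3\}}(m))_+$. This ratio has mean at least $-Cmt$ and variance at least $cm$. For a centered variable $X$, Hölder's inequality gives $2EX_+=E|X|\ge(EX^2)^{3/2}/(EX^4)^{1/2}$. Thus, after fixing $c_1$ small enough,
$$\omega_m\ge b\,(c\sqrt m-Cmt)\ge c_2n\sqrt m$$
for a constant $c_2>0$.

Next we bound $\omega_s$ from above. Let $\Xi$ be the largest divergence of a marginal of $\hat P_s$ on at most $d+1$ variables from the corresponding marginal of $P$. For one marginal, the probability that this divergence exceeds $y$ is at most $(s+1)^{2^{d+1}}e^{-sy}$ (Cover and Thomas 2006, Chapter 11). Hence $E\Xi\le C\ln(ns)/s$.

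Apply (11) to $\hat P_s$. Each information term is at most $\Xi$, because the corresponding conditional independence holds under $P$. Replacing an empirical conditional distribution by that of $P$ also lowers $\hat\ell$ by at most $\Xi$. Therefore
$$\omega_s\le b\sum_{H\ne\{1,2\}}E(X_H(s))_++Cn\ln(ns).$$
Each $X_H(s)$ in this sum has mean $-\nu$ with $\nu\ge cst$. Since $y_+\le(y+\nu)^4/\nu^3$ for all $y$, we get $E(X_H(s))_+\le C/(st^3)$. At $s=Km$ this gives
$$\omega_{Km}\le\frac{Cn\sqrt m}{Kc_1^3}+Cn\ln(nKm).$$
Choose $K$ so that the first term is at most $c_2n\sqrt m/2$. For $m\ge C\ln^2n$, expression (13) is then at least $c_2n\sqrt m/4$. Dividing by $(K-1)m$ proves the theorem. □

## Conclusions and Future Work

We have shown that, on noisy binary data, two networks and a linear-time correction attain the optimal prediction rate against all networks of bounded in-degree. An ordinary average needs $e^{\Omega(n/m)}$ networks before it can improve on the rate $n/\sqrt m$. For prediction from few samples, the way the networks are combined therefore matters more than the length of the list.

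Our guarantees concern log loss and say nothing about the posterior probabilities of structural features. The constants have not been optimized and grow rapidly with $d$ and $1/\alpha$, and we have not tested the algorithm on data. We do not know whether a predictor with polynomial evaluation time can reach the same rate without the noise assumption. It also remains open whether the normalized blend can be sampled efficiently.
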